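# Higher-Order Small-Loss Bounds for Online Linear Optimisation on $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** For online linear optimisation on the unit $\ell_p$ ball in $\mathbb R^d$, $2\le p<\infty$, Mayo (2026) found the minimax regret in terms of $\sum_t\delta_t$, where $\delta_t$ is the amount by which the best fixed action misses the minimum of round $t$. We determine how far this sum can be reduced. Given a budget for the losses at every dyadic level of misalignment with the best action, we compute the minimax regret up to a factor depending only on $p$. The levels contribute additively, but they must share the $d$ coordinates. With $r=p/(p-1)$, the sum can be replaced by $\sum_t\delta_t^q$, at the same rate, exactly when $q<r$. For $r\le q<2$ the regret grows with the dimension, like $(\log d)^{1/p}$ at $q=r$. For $q\ge2$ there is no horizon-free bound, even on the Euclidean disc. When $p>2$, one learner attains all the dimension-free rates without knowing the budget. In fixed dimension, adaptation costs the square root of a logarithm, and no learner with regret $O(1+(\sum_t\delta_t)^{1/2})$ has a guarantee of any order $q>1$.

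## 1 Introduction

We consider online linear optimisation (OLO) with full information on the unit ball $B_p^d$, where $2\le p<\infty$. Put $r=p/(p-1)$, and suppose that each loss vector has norm $s_t=\|\theta_t\|_r\le1$. In round $t$, the best fixed action $x_\star$ exceeds the smallest possible loss by $\delta_t=s_t+\langle x_\star,\theta_t\rangle$. Mayo (2026) calls $\Delta_T=\sum_t\delta_t$ the *cancellation slack*, and proves that the minimax regret has order $1+W(\Delta_T,d)$, where
$$W(n,d)=\min\{n^{1/r},\ d^{1/2-1/p}\sqrt n\}.$$

This rate treats one round with $\delta_t=1$ like a thousand rounds with $\delta_t=1/1000$. For finitely many experts the second case is known to be much easier, because $\sum_t\delta_t$ can be replaced by $\sum_t\delta_t^2$ (Cesa-Bianchi et al., 2007). We ask how much of this improvement survives on $B_p^d$.

Call $\delta_t/s_t$ the *misalignment* of round $t$. Suppose that the rounds with misalignment above $2^{-k}$ satisfy $\sum s_t^r\le n_k$, for a nondecreasing budget $n_k\ge2^k$. We show that, for every $d\ge2$, the minimax regret has order
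$$\Psi(\mathbf n,d)=\sup\Big\{\sum_{k\ge0}2^{-k}\,W(n_k,1+d_k)\ :\ d_k\in\{0,1,2,\dots\},\ \sum_kd_k\le d\Big\}.\tag{1}$$
The budget $n_k=2^k\Delta_T$ recovers the slack rate, and other budgets can give polynomially smaller values. The same analysis gives the minimax regret under a bound on $\Delta_T^{(q)}=\sum_t\delta_t^q$, for every $q\ge1$. Its behaviour changes at $q=r$ and at $q=2$.

**Approach.** The lower bound reveals the best action through a nested sequence of spherical caps. Losses whose minimisers lie in a small cap have a large predictable component, which a learner could exploit. We cancel this component by hiding each loss at a random time among many tiny losses of the opposite direction. Each cap then forces its own regret. If each of $L$ caps contributes $\varepsilon$, the regret is $L\varepsilon$, while $\sum_t\delta_t^2$ is only of order $L\varepsilon^2$. The upper bounds use follow-the-regularised-leader (FTRL), with a regulariser that grows in each round by a term centred at that round's minimiser.

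**The cost of adaptation.** A second learner needs no budget. For $p>2$ and each $1\le q<r$, its regret is $O_{p,q}(1+(\Delta_T^{(q)})^{1/r})$, which strengthens the dimension-free branch of the slack bound. The square-root branch cannot be strengthened in this way. Any learner that attains it has unbounded regret on sequences with $\Delta_T^{(q)}\le1$, for every $q>1$.

**Scope and outline.** We do not optimise the dependence of the constants on $p$, and we assume exact convex minimisation. Section 2 states the results. Section 3 describes the lower constructions, and Section 4 defines the two learners. The appendices contain the proofs.

### 1.1 Related work

Table 1 lists the closest guarantees.

*Table 1. Regret for losses of dual norm at most one. Here $N_k$ is the realised value of the quantity that $n_k$ bounds.*

| Method | Order of the regret bound | Scope |
|---|---|---|
| Scale-free FTRL (Orabona and Pál, 2018) | $(\sum_ts_t^2)^{1/2}$ | stated for $p=2$ |
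| FTRL tuned by shifted loss (Mayo, 2026) | $1+W(\Delta_T,d)$ | minimax given $\Delta_T$ |
| Curvature revocation (Sakaue, 2026) | $\sqrt d+d^{1/4}\sqrt{\Delta_T}$ | stated for $p=2$; convex losses |
| Chen et al. (2021), run on a net | $d\log T+(d\,\Delta_T^{(2)}\log T)^{1/2}$ | known horizon |
| Tuned learner (**this work**) | $\Psi(\mathbf n,d)$ | minimax for every budget |
| Adaptive learner (**this work**) | $1+\sum_k2^{-k}[W(N_k,d)+\sqrt{N_k\log(e+N_k)}]$ | no budget; the logarithm is necessary |

The function $W$ is the worst-case rate on $B_p^d$ (Johnson et al., 2025). Mayo (2026) replaces its horizon argument by the slack, and Sakaue (2026) obtains minimax slack bounds for general convex losses. Both minimax results constrain only the sum of the shifted losses.

Bounds in the comparator's squared losses go back to Prod (Cesa-Bianchi et al., 2007). Chen et al. (2021, Theorem 1) remove its tuning at the price of a logarithm of the horizon. Row 4 follows by applying their theorem to a $1/T$-net of the ball and subtracting each round's minimum. We show that the horizon cannot be eliminated from such a bound, even for $d=2$ and known $\Delta_T^{(2)}$. Bhaskara et al. (2020) also count badly aligned rounds, but they measure alignment against hints supplied to the learner.

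Several of our tools are borrowed. Lower bounds from conditionally centred losses are standard (Sridharan and Tewari, 2010). The separation of radial from angular motion, and the entropic radial regulariser, follow Mayo (2026). Linear correction terms appear in Steinhardt and Liang (2014), and Chen et al. (2021) use them to pay for a changing learning rate. Our lower bound on adaptation transfers to this setting the trade-off between regrets against two comparators (Even-Dar et al., 2008; Koolen, 2013).

## 2 Protocol and main results

### 2.1 Protocol and misalignment

Let $\mathcal K=B_p^d$ and $h=\|\cdot\|_r$. In round $t$ the learner plays $x_t\in\mathcal K$ and then sees $\theta_t$, with $s_t=h(\theta_t)\le1$. We call $-\theta_t$ the *gain*. Define
$$\operatorname{Reg}_T(u)=\sum_{t\le T}\langle x_t-u,\theta_t\rangle,\qquad \operatorname{Reg}_T=\max_{u\in\mathcal K}\operatorname{Reg}_T(u)=\operatorname{Reg}_T(x_\star).$$
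Rounds with zero loss are ignored. The shifted loss, misalignment and *profile* of an action $u$ are
$$\delta_t(u)=s_t+\langle u,\theta_t\rangle,\qquad \omega_t(u)=\frac{\delta_t(u)}{s_t}\in[0,2],\qquad N_k(u)=\sum_{t\le T}s_t^r\,\mathbf 1\{\omega_t(u)>2^{-k}\},$$
for $k\ge0$. Put $\Delta_T^{(q)}=\sum_t\delta_t(x_\star)^q$. Markov's inequality gives
$$N_k(x_\star)\le2^{kq}\Delta_T^{(q)}\qquad(1\le q\le r).\tag{2}$$

**Standing assumptions.** The *minimax regret* of a class of finite loss sequences is $\inf\sup\mathbb E\operatorname{Reg}_T$. The infimum is over causal, possibly randomised learners. The supremum is over the class, with no restriction on the length. If the best action is not unique, a constraint on $x_\star$ need hold for only one choice. Our learners are deterministic and their bounds are pathwise, so they also cover adaptive losses.

**Notation.** The relations $\lesssim$ and $\asymp$ hide positive factors depending only on $p$, and also on $q$ in statements about $\Delta_T^{(q)}$. We write $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$ and take $0^0=1$.

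### 2.2 Minimax regret

A *budget* is a nondecreasing real sequence $\mathbf n=(n_k)_{k\ge0}$ with $n_k\ge2^k$. By (2), the last condition admits every sequence with slack at most one. Imposing it changes (1) by an additive $O_p(1)$.

**Theorem 1 (Minimax regret for a profile).** *Let $d\ge2$ and let $\mathbf n$ be a budget. The class of sequences with $N_k(x_\star)\le n_k$ for all $k$ has minimax regret $\asymp\Psi(\mathbf n,d)$. This includes the case $\Psi(\mathbf n,d)=\infty$.*

At $p=2$, the value is $\sum_k2^{-k}\sqrt{n_k}$. For general $p$, it increases to $\sum_k2^{-k}n_k^{1/r}$ as $d\to\infty$. If $n_0>d+1$, every level is on the square-root branch of $W$, and Hölder's inequality gives
$$\Psi(\mathbf n,d)\asymp\sum_k2^{-k}\sqrt{n_k}+d^{1/2-1/p}\Big(\sum_k(2^{-k}\sqrt{n_k})^m\Big)^{1/m},\qquad m=\frac{2p}{p+2}.$$
Because the levels share the coordinates, the dimension multiplies an $\ell_m$ norm of their contributions, which can be much smaller than their sum.

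**Theorem 2 (Critical exponents).** *Let $d\ge2$, $q\ge1$ and $Q\ge1$, and let $\mathcal V$ be the minimax regret under $\Delta_T^{(q)}\le Q$.*

*(a) If $q<r$, then $\mathcal V\asymp W(Q,d)$.*

*(b) If $r\le q<2$, then*
$$\mathcal V\asymp\begin{cases}Q^{1/q}\,d^{1/r-1/q}\,\log^{1/p}(ed/Q),&Q\le d,\\ d^{1/2-1/p}\sqrt Q,&Q\ge d.\end{cases}$$

*(c) If $q\ge2$, then $\mathcal V=\infty$.*

Appendix E proves both theorems.

### 2.3 Regret without a known budget

**Theorem 3 (Adaptive regret).** *The learner of Section 4.3 knows only $p$ and $d$. For every $T$ and $u\in\mathcal K$, with $N_k=N_k(u)$, it satisfies*
$$\operatorname{Reg}_T(u)\lesssim1+\sum_{k\ge0}2^{-k}\Big[W(N_k,d)+\sqrt{N_k\log(e+N_k)}\Big].$$

For $p>2$, the right side is $\lesssim1+\sum_k2^{-k}N_k^{1/r}$. One learner therefore attains the dimension-free minimax rate for all budgets at once. For example, on $T$ unit losses of misalignment $T^{-1/r}$ its regret is bounded, whereas the dimension-free slack bound is $T^{1/(pr)}$.

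For every $p\ge2$ and $1\le q<r$, inequality (2) turns the theorem into
$$\operatorname{Reg}_T\lesssim1+W(Q,d)+\sqrt{Q\log(e+Q)},\qquad Q=\Delta_T^{(q)}.$$
The next theorem shows that the logarithm is necessary.

**Theorem 4 (The price of adaptation).** *Let $d\ge1$, $n\in\mathbb N$, $2\sqrt n\le b\le n/2$ and $0<\eta\le1/2$. For every learner there is a sequence of multiples of $e_1$, with $\Delta_T\le2n$, on which one of the following holds.*

*(a) Every round with $\delta_t(x_\star)>0$ has $s_t\le\eta$, and $\mathbb E\operatorname{Reg}_T\ge\frac b2e^{-8b^2/n}$.*

*(b) At most $n$ rounds have $\delta_t(x_\star)>0$, and $\mathbb E\operatorname{Reg}_T\ge b$.*

In case (a), $N_k(x_\star)\le n\eta^{r-1}$ and $\Delta_T^{(q)}\le2n(2\eta)^{q-1}$. For $q>1$, both tend to zero with $\eta$. This has two consequences.

First, suppose that a learner has bounded regret whenever $\sup_kN_k(x_\star)\le1$. For large $n$, the choice $b=\frac15\sqrt{n\log n}$ excludes (a). The learner thus has regret at least $\frac15\sqrt{n\log n}$ on a sequence with $\sup_kN_k(x_\star)\le n$. A learner that knows $n$ pays only $O_{p,d}(\sqrt n)$.

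Second, suppose that a learner guarantees $\mathbb E\operatorname{Reg}_T\le C(1+\sqrt{\Delta_T})$. The choice $b=(3C+2)\sqrt n$ excludes (b). The learner thus has regret $\Omega_C(\sqrt n)$ on sequences with arbitrarily small $\Delta_T^{(q)}$. In each fixed dimension, this applies to both algorithms of Mayo (2026). The learner of Theorem 3 has regret $O_p(1)$ on the same sequences.

## 3 Nested lower constructions

The first lemma removes a predictable drift using only tiny losses. Let $\xi_1,\dots,\xi_J$ be independent uniform signs. Consider gains $g_j=c_j+\xi_jv_j$, where $c_j$ depends only on $\xi_1,\dots,\xi_{j-1}$, the vectors $v_j$ are fixed, and $h(g_j)\le1$ for all signs. Let $u$, with $\|u\|_p=1$, be a function of all the signs. The *value* of this system is $\sum_j\mathbb E[\xi_j\langle u,v_j\rangle]$.

**Lemma 5 (Compensation).** *Suppose that the value is nonnegative, and let $M\ge2$ be an integer. For every learner there are a choice of signs and a gain sequence on which $\mathbb E\operatorname{Reg}_T(u)$ is at least half the value. The sequence consists of some of the $g_j$ and at most $JM$ further gains, each of norm at most $1/(M-1)$.*

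The further gains may have total norm of order $J$, so they can add that much to the slack. For $q>1$, however, their norms have $q$th powers summing to at most $JM/(M-1)^q$, which vanishes as $M\to\infty$.

**Proposition 6 (Nested caps).** *Let $d\ge2$, $q>1$ and $\eta>0$. For finitely many levels $k\ge0$, take numbers $\bar s_k\in(0,1]$ and integers $J_k,d_k\ge0$ with $\sum_kd_k\le d-1$. For every learner there is a loss sequence with a unique best action such that*
$$\mathbb E\operatorname{Reg}_T\gtrsim\sum_k2^{-k}\bar s_k\,W(J_k,1+d_k).$$
*Its rounds split into groups $\mathcal G_k$, a compensating set $\mathcal C$ and a tail $\mathcal T$. The group $\mathcal G_k$ has at most $J_k$ rounds, each with $s_t\le\bar s_k$ and $\omega_t(x_\star)\le2^{-k}$. Moreover,*
$$\sum_{t\in\mathcal C}s_t^q\le\eta,\qquad\sum_{t\in\mathcal T}\delta_t(x_\star)\le\eta.$$

Appendix A uses two systems. One moves the comparator along a planar arc and yields $\sqrt{J_k}$ at every level. The other gives level $k$ its own $d_k$ coordinates, in which the sphere is still flat to order $p$, and yields $W(J_k,d_k)$.

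## 4 Regularising around each round's minimiser

### 4.1 The regret decomposition

Write $G(x)=\|x\|_p^p/p$, $D=D_G$ and $z(x)=1/p-G(x)$, so that $z\ge0$ on $\mathcal K$. Let $y_t$ minimise $\langle\cdot,\theta_t\rangle$ on $\mathcal K$, and put $y_0=0$. Since $\nabla G(y_t)=-\theta_t/s_t$, misalignment is the sum of an angular and a radial part:
$$\omega_t(x)=D(x,y_t)+z(x).\tag{3}$$

After round $t$, and initially for $t=0$, the learner chooses a differentiable convex function $F_t$, a continuous convex nonincreasing function $\chi_t$, and a closed convex set $\mathcal K_t$. The sets satisfy $\mathcal K=\mathcal K_0\supseteq\mathcal K_1\supseteq\cdots$. For $t\ge1$ it also chooses a weight $w_t\ge0$. It then plays
$$x_{t+1}=\operatorname*{argmin}_{x\in\mathcal K_t}\mathcal L_t(x),\qquad \mathcal L_t(x)=\sum_{i=1}^t(s_i+w_i)\,\omega_i(x)+\sum_{i=0}^t\big[F_i(x)+\chi_i(z(x))\big].\tag{4}$$
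Put $z_t=z(x_t)$, $D_t=D(x_t,y_t)$, $F_{<t}=\sum_{i<t}F_i$, $\chi_{<t}=\sum_{i<t}\chi_i$ and
$$\gamma_t=s_t\langle\nabla G(y_t)-\nabla G(x_t),\,x_{t+1}-x_t\rangle.$$

**Lemma 7 (Angular and radial regret).** *Suppose that each $\chi_{<t}$ is differentiable at $z_t$. For every $u\in\mathcal K_T$, we have $\operatorname{Reg}_T(u)\le\mathrm{Ang}+\mathrm{Rad}$, where*
$$\mathrm{Ang}=\sum_{t=0}^T\big[F_t(u)-F_t(x_{t+1})\big]+\sum_{t=1}^T\big[\gamma_t-D_{F_{<t}}(x_{t+1},x_t)\big],$$
$$\mathrm{Rad}=\sum_{t=0}^T\big[\chi_t(z(u))-\chi_t(z_{t+1})\big]+\sum_{t=1}^T\big[s_t(z_t-z_{t+1})-D_{\chi_{<t}}(z_{t+1},z_t)+w_t(\omega_t(u)-z_{t+1})\big].$$

The main part of $F_t$ will be centred at $y_t$. Its value at the learner's next action then pays for $\gamma_t$, while its value at a well-aligned comparator is small.

### 4.2 The tuned learner

The parameters are $\lambda>0$ and numbers $\bar v_k\ge1$. The constants $\kappa\in(0,1/2]$ and $\Lambda$ depend only on $p$ and are fixed in Appendix C.

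*Angular terms.* For $a>0$, let $P_a(x)=\sum_i\psi_a(x_i)$, where
$$\psi_a(\tau)=\begin{cases}a^{p-2}\tau^2/2-|\tau|^p/p,&|\tau|\le a,\\(1/2-1/p)a^p,&|\tau|>a.\end{cases}$$
Set
$$F_t=\Lambda\sigma_t\big[D(\cdot,y_t)+\kappa P_{a_t}\big],\qquad\beta_t=\sum_{i=0}^t\sigma_i,\qquad a_t=(\lambda/\beta_t)^{1/p},$$
with $\sigma_0=4$ and
$$\sigma_t=\frac{s_t^2}{\beta_{t-1}}+\min\Big\{\frac{s_t^r}{\beta_{t-1}^{r-1}},\ \frac{s_t^2D_t^{1-2/p}}{\beta_{t-1}a_{t-1}^{p-2}}\Big\}.\tag{5}$$
The function $P_a$ adds curvature only in coordinates that are close to zero. Over the whole game, each coordinate costs $O_p(\lambda)$, so $\lambda$ acts as a multiplier for the constraint in (1).

*Radial terms.* Let
$$V_t=1+\sum_{i\le t}s_i^2,\qquad\zeta(V)=\sum_k2^{-k}\min\{1,\bar v_k/V\},\qquad\zeta_t=\zeta(V_t),\qquad b_t=\frac{\sqrt{V_t}}{\zeta_t},$$
and $b_{-1}=0$. Take $w_t=0$ and
$$\chi_t(z)=\tfrac12(b_t-b_{t-1})(2\zeta_t-z)_+^2,\qquad\mathcal K_t=\Big\{x\in\mathcal K_{t-1}:\sum_{i\le t}s_i^2\,\omega_i(x)\le V_t\zeta_t\Big\}.$$
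If $\mathcal K_t$ is empty, the learner plays zero.

For a comparator $u$, write
$$A_k=\{t\le T:2^{-k}<\omega_t(u)\le2^{1-k}\},\qquad\|\delta\|_{q,A}=\Big(\sum_{t\in A}\delta_t(u)^q\Big)^{1/q},$$
and use the same norm notation for other sequences. Recall that $1/m=1/2+1/p$.

**Proposition 8 (Regret of the tuned learner).** *Suppose that $\sum_{t\le T}s_t^2\mathbf 1\{\omega_t(u)>2^{-k}\}\le\bar v_k$ for all $k$. Then, for all partitions $A_k=A_k'\cup A_k''$,*
$$\operatorname{Reg}_T(u)\lesssim\sum_k2^{-k}\sqrt{\bar v_k}+d\lambda+\sum_k\Big(\|\delta\|_{r,A_k'}+\lambda^{1-m}\|\delta\|_{2,A_k''}^m\Big).$$

### 4.3 The adaptive learner

This learner uses $\mathcal K_t=\mathcal K$. Its constants $\Lambda$ and $\beta_0\ge1$ depend only on $p$ and are fixed in Appendix D.

*Angular terms.* Put $\Gamma=d^{1-2/p}$, $\rho_t=\|x_t-y_t\|_p$ and $\alpha_t=s_t\rho_t^{p-2}$. Starting from $M_0=0$, define
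$$\sigma_t=\min\Big\{\frac{s_t^r}{\beta_{t-1}^{r-1}},\frac{\Gamma s_t^2}{\beta_{t-1}}\Big\},\qquad\mu_t=\min\Big\{\frac{\alpha_t}{d^{1/p}},\frac{\Gamma\alpha_t^2}{M_{t-1}}\Big\},$$
with $\beta_t=\beta_{t-1}+\sigma_t$ and $M_t=M_{t-1}+\mu_t$. The second entry of $\mu_t$ is omitted when $M_{t-1}=0$. Take $F_0=\Lambda\beta_0G$ and
$$F_t(x)=\Lambda\Big[\sigma_tD(x,y_t)+\mu_t\big(\|x-y_t\|_p^2+\Gamma^{-1}\|x-y_t\|_2^2\big)\Big].$$

*Radial terms.* Let $V_t=9+\sum_{i\le t}s_i^2$, $b_t=\sqrt{V_t/\log V_t}$ and $b_{-1}=0$. With $H(z)=z\log z-z$ and $H(0)=0$, take
$$\chi_t=(b_t-b_{t-1})H,\qquad w_t=2s_t^2/b_{t-1}.$$

## 5 Discussion

The slack rate is one member of the family of minimax rates (1). With a known budget, the first power of the shifted losses can be raised to any power below $r$ at no cost in rate. The second power, which works for finitely many experts, fails because a curved boundary lets the adversary refine the best action indefinitely. Without a budget, the dimension-free improvements remain free for $p>2$, while in fixed dimension they are incompatible with the exact square-root slack bound.

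Three questions remain. Our lower bounds mix losses of very different norms, and they do not determine the rate when all norms are close to one. Theorem 3 charges the full dimension to each level, and we do not know the exact cost of adapting to the allocation in (1). Finally, the descriptions of our learners' objectives grow with $t$. It would be useful to have the same guarantees with memory independent of the horizon.

## Appendix A Lower constructions

Replacing each action by its mean preserves the expected regret on every fixed loss sequence. In all lower bounds we may therefore assume that the learner is deterministic.

**Proof of Lemma 5.** Run $J$ trials. Trial $j$ lasts at most $M$ rounds, each with a fresh coin of success probability $1/M$. On success, the gain is $g_j$ and the trial ends. On failure, the gain is $-c_j/(M-1)$. Convexity gives $h(c_j)\le1$, so the sequence has the stated form.

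*The learner.* Condition on $\xi_1,\dots,\xi_{j-1}$ and the earlier coins. These determine whether a given round of trial $j$ is played, and the action in it. The conditional mean gain is
$$\frac{c_j}M-\Big(1-\frac1M\Big)\frac{c_j}{M-1}=0.$$
Hence the learner's expected total gain is zero.

*The comparator.* Now condition on all the signs. Round $i$ of trial $j$ is played with probability $(1-1/M)^{i-1}$, and then has mean gain $\xi_jv_j/M$. The expected total gain of $u$ is therefore the value multiplied by $1-(1-1/M)^M\ge1/2$. Some outcome attains at least this expectation. ∎

**Proof of Proposition 6.** Discard the levels with $J_k=0$. We build two systems for Lemma 5. In each, the levels are played in increasing order, and level $k$ has $J_k$ gains of norm at most $\bar s_k$ and misalignment at most $2^{-k-1}$ with $u$. We take $\operatorname{sgn}0=1$, and use the standard bound $\mathbb E|S|\ge\sqrt{J/3}$ for a sum $S$ of $J$ independent signs.

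*A planar arc.* For $\tau\in[1/4,3/4]$, let $u(\tau)=(1-\tau^p)^{1/p}e_1+\tau e_2$. Put $\varepsilon_k=c2^{-k}$ with $c\le1/200$, so that $\sum_k\sqrt{\varepsilon_k}\le1/4$. Let $S_k$ be the sum of the signs of level $k$, and set
$$\tau_k=\tfrac12+\sum_{l<k}\sqrt{\varepsilon_l}\operatorname{sgn}S_l,\qquad u=u(\tau_\infty).$$
A round of level $k$ with sign $\xi$ has gain $\bar s_kg/2$, where
$$g=\nabla G(u(\tau_k))+\xi\sqrt{\varepsilon_k}\,e_2.$$
Here $3/4\le h(g)\le5/4$. The map $\tau\mapsto\nabla G(u(\tau))$ is Lipschitz, so $\|g-\nabla G(u)\|_2\lesssim\sqrt{\varepsilon_k}$. Its image is a compact subset of the open positive quadrant of the plane, where $h$ is smooth. Also $\nabla h(\nabla G(u))=u$. For small $c$, Taylor's theorem gives $h(g)-\langle u,g\rangle\lesssim\varepsilon_k$. We fix $c$, depending only on $p$, so that the misalignment is at most $2^{-k-1}$.

The sums $S_k$ are independent and centred. The value is therefore
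$$\sum_k\frac{\bar s_k}2\sqrt{\varepsilon_k}\,\mathbb E[S_k\tau_\infty]=\sum_k\frac{\bar s_k}2\varepsilon_k\,\mathbb E|S_k|\gtrsim\sum_k2^{-k}\bar s_k\sqrt{J_k}.$$

*Disjoint blocks.* Use only the levels with $d_k\ge1$. Replace $d_k$ by $\min\{d_k,J_k\}$, which does not change $W(J_k,d_k)$. Choose disjoint sets $I_k\subseteq\{2,\dots,d\}$ of sizes $d_k$. Distribute the rounds of level $k$ evenly over $I_k$, so that each coordinate receives at least $J_k/(2d_k)$ rounds. Let $S_i$ now be the sum of the signs assigned to coordinate $i$. With $\varepsilon_k=2^{-k}/6$, put
$$u^{(k)}=(\varepsilon_k/d_k)^{1/p}\sum_{i\in I_k}\operatorname{sgn}(S_i)e_i,\qquad\tilde u=e_1+\sum_ku^{(k)},\qquad u=\tilde u/\|\tilde u\|_p.$$
The norm $\|\tilde u\|_p\in[1,2]$ is not random. A round of level $k$ with coordinate $i$ and sign $\xi$ has gain $\bar s_kg/2$, where
$$g=\nabla G\Big(e_1+\sum_{l<k}u^{(l)}\Big)+\xi\varepsilon_k^{1/r}e_i.$$
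Write $\Pi=1+\sum_{l<k}\varepsilon_l$, summing over the levels in use. Then
$$h(g)^r=\Pi+\varepsilon_k\in[1,2],\qquad\|\tilde u\|_p^p\le\Pi+2\varepsilon_k,\qquad\langle\tilde u,g\rangle\ge\Pi-\varepsilon_k.$$
Thus $\|\tilde u\|_ph(g)-\langle\tilde u,g\rangle\le3\varepsilon_k$, and the misalignment is at most $2^{-k-1}$. The value is
$$\frac1{2\|\tilde u\|_p}\sum_k\bar s_k\varepsilon_kd_k^{-1/p}\sum_{i\in I_k}\mathbb E|S_i|\gtrsim\sum_{k:\,d_k\ge1}2^{-k}\bar s_kW(J_k,d_k).$$

*Compensation.* We have $W(J,1)\le\sqrt J$, and $W(J,1+j)\le2W(J,j)$ for $j\ge1$. One of the two systems therefore has value of the required order. Apply Lemma 5 to it, with $M$ so large that the further gains, which form $\mathcal C$, satisfy $\sum s_t^q\le\eta$.

*Fixing the best action.* Let $Y$ be the total gain so far. Append $R$ unit gains $\nabla G(u)$, which form $\mathcal T$. The action $u$ is optimal in each of these rounds, so the regret against $u$ does not decrease. As $R\to\infty$, the unique best action $x_\star=\nabla h(\nabla G(u)+Y/R)$ tends to $u$. Its optimality gives
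$$\sum_{t\in\mathcal T}\delta_t(x_\star)=R\langle u-x_\star,\nabla G(u)\rangle\le\langle x_\star-u,Y\rangle\longrightarrow0.$$
For large $R$ this is at most $\eta$, and $\omega_t(x_\star)\le2^{-k}$ on each $\mathcal G_k$. Finally, $\operatorname{Reg}_T\ge\operatorname{Reg}_T(u)$. ∎

## Appendix B Geometry and the regret decomposition

The following estimates are standard for power functions (see Diening and Ettwein, 2008). We include a proof.

**Lemma B.1.** *There is $C_0\ge1$, depending only on $p$, such that all $u,x,x',y\in\mathbb R^d$ satisfy*
$$\|u-x'\|_p^p\le C_0[D(u,y)+D(x',y)],\qquad D(x,y)\le C_0[D(x',x)+D(x',y)].\tag{6}$$
*In particular, $\|x-y\|_p^p\le C_0D(x,y)$. Moreover,*
$$\langle\nabla G(y)-\nabla G(x),x'-x\rangle\lesssim\sqrt{D(x,y)D(x',x)}+\|x-y\|_p^{p-1}\|x'-x\|_p.\tag{7}$$

*Proof.* For $\alpha\ge0$, consider $\int_0^1|b+\tau(a-b)|^\alpha\,d\tau$, with or without the weight $1-\tau$. It is continuous and positive for $(a,b)\ne0$, and homogeneous of degree $\alpha$. It is therefore comparable to $(|a|+|b|)^\alpha$, and to $|b|^\alpha+|a-b|^\alpha$.

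Put $\varphi(a)=|a|^p/p$ and $U(a)=|a|^{p/2}\operatorname{sgn}a$. Taylor's formula now gives
$$D_\varphi(a,b)\asymp(U(a)-U(b))^2\asymp|b|^{p-2}(a-b)^2+|a-b|^p,$$
$$|\varphi'(a)-\varphi'(b)|\lesssim|b|^{p-2}|a-b|+|a-b|^{p-1}.$$
Summing the first line over coordinates shows that $\sqrt D$ is comparable to a metric and that $D(x,y)\gtrsim\|x-y\|_p^p$. This proves (6). For (7), use the second line in each coordinate. Apply Cauchy–Schwarz to its first term and Hölder's inequality to its second. ∎

**Lemma B.2.** *Let $\alpha>0$, $c_t\ge0$ and $C_t\ge\sum_{1\le i\le t}c_i$. If $c_tC_t^\alpha\le f_t$ for all $t$ in a finite set $A$, then*
$$\sum_{t\in A}c_t\le\Big((1+\alpha)\sum_{t\in A}f_t\Big)^{1/(1+\alpha)}.$$

*Proof.* Let $S_t=\sum_{i\in A,\,i\le t}c_i\le C_t$. For $t\in A$, we have $S_t^{1+\alpha}-S_{t-1}^{1+\alpha}\le(1+\alpha)c_tS_t^\alpha\le(1+\alpha)f_t$. Sum over $A$. ∎

**Proof of Lemma 7.** Since $x_{t+1}\in\mathcal K_{t-1}$, first-order optimality of $x_t$ gives
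$$\mathcal L_{t-1}(x_{t+1})-\mathcal L_{t-1}(x_t)\ge D_{\mathcal L_{t-1}}(x_{t+1},x_t).$$
Put $\ell_0=\mathcal L_0$ and $\ell_t=\mathcal L_t-\mathcal L_{t-1}$. Summing, and using $\mathcal L_T(x_{T+1})\le\mathcal L_T(u)$, we obtain
$$0\le\sum_{t=0}^T[\ell_t(u)-\ell_t(x_{t+1})]-\sum_{t=1}^TD_{\mathcal L_{t-1}}(x_{t+1},x_t).$$
Add the right side to $\operatorname{Reg}_T(u)=\sum_ts_t[\omega_t(x_t)-\omega_t(u)]$. Three inequalities then give the claim. By convexity of $G$,
$$s_t[\omega_t(x_t)-\omega_t(x_{t+1})]=\gamma_t+s_t\langle\nabla G(x_t),x_{t+1}-x_t\rangle\le\gamma_t+s_t(z_t-z_{t+1}).$$
By (3), $\omega_t(x_{t+1})\ge z_{t+1}$. Finally, for nonincreasing $\chi$,
$$D_{\chi\circ z}(x',x)=D_\chi(z(x'),z(x))-\chi'(z(x))D(x',x)\ge D_\chi(z(x'),z(x)).\qquad∎$$

We will also use the bound
$$\omega\le\sum_{k\ge0}2^{-k}\mathbf 1\{\omega>2^{-k}\}\qquad(0\le\omega\le2).\tag{8}$$

## Appendix C The tuned learner

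**Proof of Proposition 8.** We bound the two terms of Lemma 7.

*Feasibility.* By (8) and the hypothesis,
$$\sum_{i\le t}s_i^2\omega_i(u)\le\sum_k2^{-k}\min\{V_t,\bar v_k\}=V_t\zeta_t,$$
so $u\in\mathcal K_T$. The function $\zeta$ is nonincreasing, while $V\zeta(V)$ is nondecreasing and equals $2$ at $V=1$. For $x\in\mathcal K_t$, identity (3) gives $V_tz(x)\le z(x)+V_t\zeta_t$, and hence $z(x)\le2\zeta_t$.

*The radial term.* The same monotonicity shows that $(V_{t-1}/V_t)^{3/2}b_t\le b_{t-1}\le b_t$ for $t\ge1$. Consequently,
$$b_t\le3b_{t-1},\qquad b_t-b_{t-1}\le\tfrac32b_ts_t^2/V_t.$$
Both $z_t$ and $z_{t+1}$ lie in $[0,2\zeta_{t-1}]$, where $\chi_{<t}$ is quadratic with second derivative $b_{t-1}$. Therefore
$$s_t(z_t-z_{t+1})-D_{\chi_{<t}}(z_{t+1},z_t)\le\frac{s_t^2}{2b_{t-1}}\le\frac{3s_t^2\zeta_t}{2\sqrt{V_t}}.$$
For $z\ge0$ we also have $0\le\chi_0(z)\le4$, and $0\le\chi_t(z)\le3s_t^2\zeta_t/\sqrt{V_t}$ for $t\ge1$. Since $\zeta(V)/\sqrt V$ is decreasing,
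$$\mathrm{Rad}\lesssim1+\int_0^\infty\frac{\zeta(V)}{\sqrt V}\,dV=1+4\sum_k2^{-k}\sqrt{\bar v_k}.$$

*Angular curvature.* The function $|\tau|^p/p+\psi_a(\tau)$ is continuously differentiable, with second derivative at least $a^{p-2}$ for $|\tau|\ne a$. Thus $G+P_a$ is $a^{p-2}$-strongly convex in the Euclidean norm. Since $G+\kappa P_a=(1-\kappa)G+\kappa(G+P_a)$, each $F_t$ is convex.

Fix $\kappa=1/(2C_0)$ and a round $t\ge1$. Abbreviate $x=x_t$, $x'=x_{t+1}$, $y=y_t$, $s=s_t$, $\beta=\beta_{t-1}$ and $a=a_{t-1}$, and put
$$E=D(x',x)+\kappa a^{p-2}\|x'-x\|_2^2.$$
The sequence $a_t$ is nonincreasing, so $D_{F_{<t}}(x',x)\ge\Lambda\beta E/2$.

*Stability.* By Lemma B.1 and $\|\cdot\|_p\le\|\cdot\|_2$,
$$\gamma_t\lesssim s\sqrt{D_tE}+sD_t^{1/r}\min\big\{E^{1/p},\ \sqrt{E/a^{p-2}}\big\}.$$
Young's inequality bounds the three products by $\beta E$ plus, respectively,
$$\frac{s^2D_t}\beta,\qquad\frac{s^rD_t}{\beta^{r-1}},\qquad\frac{s^2D_t^{2/r}}{\beta a^{p-2}}.$$
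Since $2/r=1+(1-2/p)$, definition (5) gives $\gamma_t\le C_1(\sigma_tD_t+\beta E)$, with $C_1$ depending only on $p$. Fix $\Lambda=4C_0C_1$.

*Paying for stability.* Put $\pi_t=\sum_{i:\,|u_i|\le2a_t}a_t^{p-2}u_i^2$. If $|u_i|>2a_t$, then $\psi_{a_t}(u_i)-\psi_{a_t}(x_i')$ vanishes unless $|x_i'|<a_t$. In that case it is at most $a_t^p\le|u_i-x_i'|^p$. Hence
$$P_{a_t}(u)-P_{a_t}(x')\le\pi_t+\|u-x'\|_p^p.$$
The two inequalities in (6), together with (3), now give
$$\frac{F_t(u)-F_t(x')}{\Lambda\sigma_t}\le\pi_t+\tfrac32D(u,y)-\tfrac12D(x',y)\le\pi_t+\tfrac32\omega_t(u)-\frac{D_t}{2C_0}+\frac E2.$$
We have $\sigma_t\le2\le\beta/2$, so the terms in $E$ have total coefficient at most $C_1\beta+\Lambda\beta/4-\Lambda\beta/2\le0$. Also $0\le F_0\lesssim1+d\lambda$ on $\mathcal K$. Therefore
$$\mathrm{Ang}\le O_p(1+d\lambda)+\Lambda\sum_{t=1}^T\sigma_t\pi_t+\Lambda\sum_{t=1}^T\sigma_t\Big[\tfrac32\omega_t(u)-\frac{D_t}{4C_0}\Big].\tag{9}$$

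*The cost of a coordinate.* Let $u_i\ne0$. The condition $|u_i|\le2a_t$ means $\beta_t\le\bar\beta:=2^p\lambda/|u_i|^p$. Coordinate $i$ thus contributes at most
$$u_i^2\lambda^{1-2/p}\int_0^{\bar\beta}\beta^{2/p-1}\,d\beta=2p\lambda$$
to $\sum_t\sigma_t\pi_t$. This sum is therefore at most $2pd\lambda$.

*The cost of a level.* Only rounds with $D_t<6C_0\omega_t(u)$ contribute positively to the last sum in (9). Restrict to these rounds. Those in $A_k$ have $D_t\lesssim2^{-k}$, and each contributes $O_p(2^{-k}\sigma_t)$.

Write (5) as $\sigma_t=\sigma_t'+\sigma_t''$, where $\sigma_t''$ is the minimum. Since $\beta_t\le2\beta_{t-1}$,
$$\sigma_t'\beta_t\lesssim s_t^2,\qquad\sigma_t''\beta_t^{r-1}\lesssim s_t^r,\qquad\sigma_t''\beta_t^{2/p}\lesssim s_t^2(2^{-k}/\lambda)^{1-2/p}.$$
Apply Lemma B.2 to the restricted rounds of $A_k$, $A_k'$ and $A_k''$, respectively. Level $k$ contributes at most a constant times
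$$2^{-k}\|s\|_{2,A_k}+2^{-k}\|s\|_{r,A_k'}+2^{-k}\Big(\|s\|_{2,A_k''}^2(2^{-k}/\lambda)^{1-2/p}\Big)^{p/(p+2)}.$$
The first term is at most $2^{-k}\sqrt{\bar v_k}$. The last equals $\lambda^{1-m}(2^{-k}\|s\|_{2,A_k''})^m$. Finally, $2^{-k}s_t\le\delta_t(u)$ on $A_k$, and $\bar v_0\ge1$ absorbs the additive constant. ∎

## Appendix D The adaptive learner

**Proof of Theorem 3.** Moving a boundary point $x$ to $(1-\varepsilon)x$ lowers $H(z(x))$ by an amount of order $\varepsilon\log(1/\varepsilon)$. It changes the other terms in (4) by $O(\varepsilon)$. Hence $z_t>0$ for all $t$, and Lemma 7 applies.

*The radial term.* The sequence $b_t$ is increasing, with $b_0\ge2$. For $z,z'>0$ and $\epsilon=s/b\le1/2$,
$$s(z-z')-bD_H(z',z)=bz'\Big[\log\frac z{z'}-(1-\epsilon)\Big(\frac z{z'}-1\Big)\Big]\le bz'[-\log(1-\epsilon)-\epsilon]\le\frac{s^2z'}b.$$
We also have $\chi_t(z(u))\le0$ and $-H(z)\le z\log V+1/V$ for every $V>0$. The derivative of $\sqrt{V/\log V}$ is at most $1/(2\sqrt{V\log V})$. Taking $V=V_{t-1}$ gives
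$$-\chi_t(z_{t+1})\le\frac{s_t^2z_{t+1}}{2b_{t-1}}+\frac{s_t^2}{2V_{t-1}^{3/2}}\qquad(t\ge1).$$
The term $-w_tz_{t+1}$ in $\mathrm{Rad}$ cancels both multiples of $z_{t+1}$. The sum $\sum_ts_t^2V_{t-1}^{-3/2}$ and the term for $t=0$ are bounded. Thus $\mathrm{Rad}\le O(1)+\sum_tw_t\omega_t(u)$.

If $\sum_{t\in A}s_t^2\le N$, comparison with an integral gives
$$\sum_{t\in A}w_t\le2\int_0^N\sqrt{\frac{\log(8+v)}{8+v}}\,dv\lesssim\sqrt{N\log(e+N)}.$$
Using (8) and $s_t^2\le s_t^r$, we conclude that
$$\mathrm{Rad}\lesssim1+\sum_k2^{-k}\sqrt{N_k\log(e+N_k)}.$$

*Stability.* Fix $t\ge1$, and abbreviate $x,x',y,s,\beta$ as in Appendix C. Put
$$v=x'-x,\qquad E=D(x',x),\qquad E'=M_{t-1}\|v\|_2^2/\Gamma.$$
Then $D_{F_{<t}}(x',x)\ge\Lambda(\beta E+E')$. We claim that
$$\gamma_t\le C_1(\sigma_tD_t+\mu_t\rho_t^2+\beta E+E'),\tag{10}$$
with $C_1$ depending only on $p$.

By (7), $\gamma_t\lesssim s\sqrt{D_tE}+\alpha_t\rho_t\|v\|_p$. The first product is at most $\sigma_tD_t+\beta E$, because $\sigma_t\ge s^2/\beta$. If $\mu_t$ equals its second entry, the second product is at most $\mu_t\rho_t^2+E'$. Otherwise, use
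$$\alpha_t\rho_t\|v\|_p\le\frac{s^r}{\beta^{r-1}}\rho_t^p+\beta\|v\|_p^p.$$
If $s/\beta\ge d^{-1/r}$, then $s^r/\beta^{r-1}=\sigma_t$. If not, then $s^r\rho_t^p/\beta^{r-1}\le d^{-1/p}s\rho_t^p=\mu_t\rho_t^2$. Since $\rho_t^p\le C_0D_t$ and $\|v\|_p^p\le C_0E$, this proves (10).

*Paying for stability.* By (6) and $\sigma_t\le1$, we have $\sigma_tD(x',y)\ge\sigma_tD_t/C_0-E$. We also have
$$\mu_t\|x'-y\|_p^2\ge\mu_t\rho_t^2/4-2^pC_0E.$$
Indeed, if $\|v\|_p\le\rho_t/2$, this follows from the triangle inequality. Otherwise, $\mu_t\rho_t^2\le\rho_t^p\le2^pC_0E$.

Fix $\beta_0=2(1+2^pC_0)$ and $\Lambda=8C_0C_1$. These bounds and (10) give
$$\gamma_t-F_t(x')-D_{F_{<t}}(x',x)\le-\Lambda\mu_t\rho_t^2/8.$$
Since $\|\cdot\|_2^2\le\Gamma\|\cdot\|_p^2$, it follows that
$$\mathrm{Ang}\le O_p(1)+\Lambda\sum_{t=1}^T\sigma_t\omega_t(u)+\Lambda\sum_{t=1}^T\mu_t\big[2\|u-y_t\|_p^2-\rho_t^2/8\big].\tag{11}$$

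*The cost of a level.* We have $\sigma_t\beta_t^{r-1}\le2s_t^r$ and $\sigma_t\beta_t\le2\Gamma s_t^2$. Lemma B.2 gives
$$\sum_{t\in A_k}\sigma_t\lesssim\min\{\|s\|_{r,A_k},\sqrt\Gamma\|s\|_{2,A_k}\}\le W(N_k,d).$$
The first sum in (11) is therefore $\lesssim\sum_k2^{-k}W(N_k,d)$.

The weights $\mu_t$ satisfy the same inequalities with $\alpha_t$ in place of $s_t$:
$$\mu_tM_t\le2\Gamma\alpha_t^2,\qquad\mu_tM_t^{r-1}\le\mu_t^{2-r}(\mu_tM_{t-1})^{r-1}+\mu_t^r\le2\alpha_t^r.$$
The last step uses $d^{-(2-r)/p}\Gamma^{r-1}=1$. Only rounds with $\rho_t<4\|u-y_t\|_p$ contribute positively to the last sum in (11), and these have $\omega_t(u)>0$. For such a round in $A_k$, Lemma B.1 gives
$$\|u-y_t\|_p^2\lesssim2^{-2k/p},\qquad\alpha_t\lesssim2^{-k(1-2/p)}s_t.$$
By Lemma B.2, the weights $\mu_t$ of these rounds sum to $O_p(2^{-k(1-2/p)}W(N_k,d))$. Their contribution is thus $O_p(2^{-k}W(N_k,d))$. Summing over $k$ completes the proof. ∎

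## Appendix E Minimax rates

**Proof of Theorem 1.** Write $\Psi=\Psi(\mathbf n,d)$.

*Upper bound.* Assume $\Psi<\infty$. Run the tuned learner with $\bar v_k=n_k$ and $\lambda=2\Psi/d$. Since $s_t^2\le s_t^r$, Proposition 8 applies to $x_\star$, and
$$\|\delta\|_{r,A_k}\le2^{1-k}n_k^{1/r},\qquad\|\delta\|_{2,A_k}\le2^{1-k}\sqrt{n_k}.$$
The allocation $d_k=0$ shows that $\sum_k2^{-k}\sqrt{n_k}\le\Psi$. Taking the better of $A_k'=A_k$ and $A_k''=A_k$ at each level gives
$$\operatorname{Reg}_T\lesssim\Psi+\lambda\sum_kj_k,\qquad j_k=\min\Big\{\frac{2^{-k}n_k^{1/r}}\lambda,\ \Big(\frac{2^{-k}\sqrt{n_k}}\lambda\Big)^m\Big\}.$$
It remains to show that $\sum_kj_k\le d$. For $0<j\le j_k$, the definition gives $\lambda j\le2^{-k}W(n_k,j)$. If $\sum_kj_k>d$, choose $j_k'\in[0,j_k]$ with sum $d$. Then
$$2\Psi=\lambda\sum_kj_k'\le\sum_k2^{-k}W(n_k,1+\lfloor j_k'\rfloor)\le\Psi,$$
which is impossible.

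*Lower bound.* Fix an allocation $(d_k)$ in (1). Put $\nu_0=n_0$, $\nu_l=n_l-n_{l-1}$ for $l\ge1$, and
$$d_l'=\sum_{k\ge l}2^{l-k-1}d_k,$$
so that $\sum_ld_l'\le d$. The function $W$ is subadditive in its first argument and concave in its second. Hence
$$\sum_k2^{-k}W(n_k,1+d_k)\le\sum_l\sum_{k\ge l}2^{-k}W(\nu_l,1+d_k)\le2\sum_l2^{-l}W(\nu_l,1+d_l').$$
Let $J_l=\lfloor\nu_l/2\rfloor$ and $d_l''=\lfloor d_l'/2\rfloor$. Then $\sum_ld_l''\le d-1$, and the right side is
$$\lesssim1+\sum_l2^{-l}W(J_l,1+d_l'').$$
Apply Proposition 6 to any finite number of these levels, with $\bar s_l=1$, $q=r$ and $\eta=1/4$. The resulting sequence is admissible, because
$$N_k(x_\star)\le\sum_{l<k}J_l+\eta+2^k\eta\le n_k.$$
A single loss $\pm e_1$ is also admissible and forces regret one. Taking the supremum over truncations and allocations proves the lower bound. ∎

**Proof of Theorem 2.** Mayo (2026, Proposition 2) shows that the minimax regret under $\Delta_T\le\bar\Delta$, with unrestricted horizon and total norm, is $\gtrsim1+W(\bar\Delta,d)$. Since $\delta_t\le2$, the choice $\bar\Delta=2^{1-q}Q$ gives $\mathcal V\gtrsim W(Q,d)$. This is the lower bound in (a), and in (b) for $Q\ge d$.

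When applying Proposition 6 below, we take $\eta$ so small that $\mathcal C\cup\mathcal T$ contributes at most $1/2$ to $\Delta_T^{(q)}$.

*Part (a), upper bound.* By (2), Theorem 1 applies with $n_k=2^{kq}Q$. Since $q<r$,
$$\Psi(\mathbf n,d)\le\sum_k2^{-k(1-q/r)}W(Q,1+d)\lesssim W(Q,d).$$

*Part (b), upper bound.* The hypothesis of Proposition 8 holds with $\bar v_k=2^{kq}Q$, because $s_t^2\le s_t^q$. Since $q<2$, we have $\sum_k2^{-k}\sqrt{\bar v_k}\lesssim\sqrt Q$. If $\sum_k\|\delta\|_{2,A_k''}^m\lesssim X^m$ for a known $X$, the choice $\lambda=d^{-1/m}X$ gives
$$\operatorname{Reg}_T\lesssim\sqrt Q+d^{1/2-1/p}X+\sum_k\|\delta\|_{r,A_k'}.\tag{12}$$
For $Q\ge d$, take $A_k'=\emptyset$. Then $\|\delta\|_{2,A_k}\le2^{1-k}\sqrt{\bar v_k}$, so $X=\sqrt Q$ suffices.

For $Q\le d$, put $\tau=(Q/d)^{1/q}$ and $L=\log(ed/Q)$. Let $A_k'$ contain the rounds of $A_k$ with $\delta_t>\tau$. There are at most $d$ such rounds in total, and they occupy $O(L)$ levels. Two applications of Hölder's inequality give
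$$\sum_k\|\delta\|_{r,A_k'}\lesssim L^{1/p}d^{1/r-1/q}Q^{1/q}=L^{1/p}d^{1/r}\tau.$$
For the other rounds,
$$\|\delta\|_{2,A_k''}\le\|\delta\|_{q,A_k}^{q/2}\min\{\tau,2^{1-k}\}^{1-q/2}.$$
Hölder's inequality with $1/m=1/2+1/p$ shows that we may take $X=\sqrt Q\,\tau^{1-q/2}L^{1/p}=\sqrt d\,\tau L^{1/p}$. Each term in (12) is then $\lesssim L^{1/p}d^{1/r}\tau$, as required.

*Part (b), lower bound for $Q\le d$.* Now put $\tau=(Q/(2d))^{1/q}$ and
$$L=\min\{d-1,\ 1+\lfloor\log_2(1/\tau)\rfloor\}\asymp\log(ed/Q).$$
For $0\le k<L$, take $\bar s_k=2^k\tau$ and $J_k=d_k=\lfloor(d-1)/L\rfloor$ in Proposition 6. The groups contain at most $d$ rounds, each with $\delta_t\le\tau$, so $\Delta_T^{(q)}\le Q/2+1/2\le Q$. The regret is
$$\gtrsim L\tau(d/L)^{1/r}=L^{1/p}d^{1/r}\tau.$$

*Part (c).* Fix an integer $j\ge1$. For $j<k\le j+4^j$, take $\bar s_k=1$, $d_k=0$ and $J_k=4^{k-j-1}$. The groups contribute at most $\sum_k4^{-k}J_k=1/4$ to $\Delta_T^{(q)}$, so the sequence is admissible. The regret is $\gtrsim\sum_k2^{-k}\sqrt{J_k}=2^{j-1}$, and $j$ is arbitrary. ∎

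## Appendix F The price of adaptation

**Proof of Theorem 4.** Take an integer $M\ge1/\eta$ and put $T=nM$. Let the gains be $(X_t-1/M)e_1$, where the $X_t$ are independent Bernoulli variables of mean $1/M$. Write
$$Z=\sum_tX_t,\qquad R=\operatorname{Reg}_T(e_1),\qquad\Omega=\{Z\le n-b\}.$$
The gains are independent and centred, so $\mathbb ER=0$. Let $a\ge0$ be the largest value of $R$.

*A tail bound.* Let $\mathbb P'$ give each $X_t$ mean $(1-2b/n)/M$. Under this law, $Z$ has mean $n-2b$ and variance at most $n$. Chebyshev's inequality gives $\mathbb P'(\Omega)\ge3/4$. Moreover,
$$\mathbb E\Big[\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2\Big]=\Big(1+\frac{4b^2}{n^2(M-1)}\Big)^{nM}\le e^{8b^2/n}.$$
By Cauchy–Schwarz, $\mathbb P(\Omega)\ge\frac12e^{-8b^2/n}$.

*The two cases.* On $\Omega$, the best action is $-e_1$. Only the $Z\le n$ rounds with $X_t=1$ have positive shifted loss, so $\Delta_T\le2n$. Also
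$$\operatorname{Reg}_T=R+2(n-Z)\ge R+2b.$$
If $R\ge-b$ for some outcome in $\Omega$, then (b) holds.

Otherwise, $0=\mathbb ER\le a-b\,\mathbb P(\Omega)$, and so $a\ge\frac b2e^{-8b^2/n}$. Take an outcome with $R=a$ and append $n+1$ gains equal to $e_1$. The unique best action is now $e_1$, and the regret is at least $a$. The rounds with positive shifted loss have norm $1/M\le\eta$. There are at most $nM$ of them, so the slack is at most $2n$. This is case (a). ∎
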